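\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\fR}{\mathfrak R}
\newcommand{\BX}{\mathbf X}
\newcommand{\BY}{\mathbf Y}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rd}{\mathrm d}

\title{Exact Convergence Rates for the Geometric Estimator\\ of Multivariate Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric mutual information (GMI) of two random vectors can be estimated by shuffling part of the sample and counting the edges of the minimal spanning tree that join shuffled to unshuffled points. For $\eta$-H\"older densities in total dimension $d$, Yasaei Sekeh and Hero bounded the bias of this estimator by $O(n^{-\eta^2/(d(1+\eta))})$. We prove that, under the same assumptions, the worst-case bias and root mean square error are both exactly of order $n^{-\eta/d}$, for all $0<\eta\le1$ and $d\ge2$. We then show that the rate depends on the boundary of the support. On a cube, or any convex support, the error is $O(n^{-2\eta/d}+n^{-3\eta/(d(1+2\eta))}\log^3n)$, and the order $n^{-2\eta/d}$ is exact for $\eta<1/4$. In that range we also find the exact order for every intermediate regularity of the boundary. The faster rates come from a percolation estimate for the sensitivity of the tree to the sampling density.
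\end{abstract}

\section{Introduction}

Measures of dependency between random vectors are basic tools in feature selection, structure learning and independence testing. Estimators computed from a geometric graph are attractive for these tasks because they need neither a bandwidth nor a density estimate. Yasaei Sekeh and Hero \cite{SH} introduced an estimator of this kind. Its target, the geometric mutual information (GMI), is the Henze--Penrose divergence between the joint density and the product of the marginals. The estimator shuffles part of the data, builds the minimal spanning tree (MST) of all the points, and computes the Friedman--Rafsky (FR) statistic of the shuffled points against the others.

Suppose that the pair $(\BX,\BY)$ has total dimension $d$, and that its density is $\eta$-H\"older and bounded away from zero and infinity on a compact product set. The main theorem of \cite[Theorem 4]{SH} bounds the bias of the FR estimator by
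\begin{equation}\label{old}
O\big(n^{-\eta^2/(d(1+\eta))}\big).
\end{equation}
In this paper we determine the true worst-case rate of the same estimator under the same assumptions. We also show that, for $\eta<1$, it converges faster when the support has a regular boundary.

\subsection{Related work}

The FR statistic comes from the two-sample test of \cite{FR}. Henze and Penrose \cite{HP} found its limit by treating the sample labels as random marks and using that the limiting mean degree of the MST is two \cite{AS}. Berisha and Hero \cite{BH} used this limit to estimate a divergence. The rate \eqref{old} was first given for two independent samples in \cite[Theorem 2]{YNMH}, by subadditivity. We know of no better bound over H\"older classes in either problem, and of no matching lower bound. The graph-based measures of association in \cite{DGS} are consistent for the MST, but the rates proved there concern nearest neighbor graphs.

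Other estimators of divergence and mutual information gain speed from ensemble weights or explicit bias corrections, see \cite{MSH,NH,KKPW}. Our subject is the FR estimator itself. In particular, our lower bounds are not minimax bounds over all estimators.

We borrow several ideas. The marking argument is from \cite{HP}. The dependence caused by shuffling is handled by a second moment calculation of Bai and Hsing \cite{BaiHsing}, extended in \cite{JWX}. One lower bound uses random signs, as in \cite{BM}. Our bound on the overlap of two clusters adapts the fluctuation argument of Aizenman, Kesten and Newman \cite{AKN}; quantitative versions on graphs are due to Cerf \cite{Cerf} and Hutchcroft \cite{Hut}. Chatterjee and Sen \cite{CS} used two-arm percolation events to localize the MST in their central limit theorem for its length.

\subsection{Contribution}

We prove three results.
\begin{itemize}
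\item[(1)] Under the assumptions of \cite{SH}, the worst-case bias and root mean square error are of exact order $n^{-\eta/d}$, for every $0<\eta\le1$ and $d\ge2$.
\item[(2)] If the $t$-neighborhood of the boundary of the support has volume $O(t^\gamma)$, the error is at most of order $n^{-(\eta+\min\{\eta,\gamma\})/d}+n^{-3\eta/(d(1+2\eta))}\log^3n$.
\item[(3)] The first term in (2) is the exact order whenever it has the smaller exponent. This covers all $\gamma\in[0,1]$ when $\eta<1/4$, and an interval of positive $\gamma$ for each $\eta<1$.
\end{itemize}
For the cube and $\eta>1/4$ our upper and lower exponents differ, and we do not settle that case.

\subsection{Organization}

Section \ref{sec:main} defines the estimator and states the results. Section \ref{sec:comp} compares the rates, and Section \ref{sec:conc} concludes. The proofs are in the appendices.

We write $\E$ for expectation, $\vol$ for Lebesgue measure and $|e|$ for the length of an edge. For a signed measure $u$, $\|u\|$ is the total variation norm and $u(\psi)=\int\psi\,\rd u$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$, $\alpha$ and the parameters in (A.1)--(A.3) below. The sample size $n$ is always sufficiently large.

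\section{The geometric mutual information (GMI)}\label{sec:main}

Let $\BX\in\bbR^{d_x}$ and $\BY\in\bbR^{d_y}$ have joint density $f=f_{XY}$, and put $d=d_x+d_y\ge2$ and $g=f_Xf_Y$. Fix $\alpha\in(0,1)$, and let $\beta=1-\alpha$ and $h=\alpha f+\beta g$. The GMI is
\[
I_\alpha=1-\int\frac{fg}{\alpha f+\beta g}.
\]
The density $f$ vanishes outside a compact set $S=S_X\times S_Y\subset[0,1]^d$. For $0<\eta\le1$ and $0\le\gamma\le1$, let $\cF(\eta,\gamma)$ be the class of such densities that satisfy:
\begin{itemize}
\item[(A.1)] $|f(z)-f(z')|\le K|z-z'|^\eta$ for $z,z'\in S$;
\item[(A.2)] $0<C_L\le f\le C_U$ on $S$;
\item[(A.3)] $\vol\{z\in\bbR^d:\dist(z,\partial S)\le t\}\le Mt^\gamma$ for $0<t\le1$.
\end{itemize}
For the lower bounds the class must not be too small. We therefore take $C_L\le1/2$, $C_U\ge7$, $K\ge K_0$ and $M\ge M_0\ge3^d$, where $K_0$ and $M_0$ depend only on $d$ and $\alpha$.

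\medskip\noindent{\bf Remarks:}
\begin{itemize}
\item[1.] For $\gamma=0$ condition (A.3) always holds, and $\cF(\eta,0)$ is the class of \cite{SH}. Indeed, under (A.2) the strong H\"older condition used there is equivalent to (A.1) up to the constant. A translation and a dilation put the support in the unit cube, and change neither the GMI nor the estimator.
\item[2.] Convex supports and supports with Lipschitz boundary satisfy (A.3) with $\gamma=1$ and a suitable $M$.
\item[3.] Since $1/C_U\le\vol(S_X),\vol(S_Y)\le1$, the functions $f_X$, $f_Y$, $g$, $h$ and $k=f/g$ are $\eta$-H\"older and lie between two positive constants on their supports.
\end{itemize}

\subsection{The Friedman--Rafsky Estimator}

Let $(\BX_i,\BY_i)$, $1\le i\le n$, be independent with density $f$. Put $n'=\lfloor\alpha n\rfloor$ and $n''=n-n'$, and let $\pi$ be an independent uniform permutation of $\{n'+1,\dots,n\}$. Build the Euclidean MST on the union of the two sets
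\[
\{(\BX_i,\BY_i):i\le n'\}\qquad\text{and}\qquad\{(\BX_i,\BY_{\pi(i)}):i>n'\},
\]
and let $\fR$ be the number of its edges with one endpoint in each set. The estimator of \cite{SH} is
\[
\widehat I_n=1-\frac{n}{2n'n''}\,\fR .
\]

Its error reduces to two functionals of an unlabeled tree. Let $T$ be the MST of a Poisson process $\cP$ with intensity $nh$. Put $r=\alpha f/h$ and $\phi=r(1-r)$ on $S$, and define
\[
\cD=\E\sum_{v\in\cP}(\deg_Tv-2)\,\phi(v),\qquad
\cQ=\E\sum_{uv\in T}\big(r(u)-r(v)\big)^2 .
\]

\begin{Proposition}\label{prop}
There is a constant $C_0$, depending only on $d$, $\alpha$ and positive lower and upper bounds for $k$, such that
\[
\E\Big(\widehat I_n-I_\alpha+\frac{\cD+\cQ}{2\alpha\beta n}\Big)^2\le\frac{C_0^2}{n}.
\]
\end{Proposition}

The proof is in Appendix B. The term $\cQ$ is small because most edges are short. The main work concerns $\cD$, which measures how far the expected degree at each location is from two.

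\subsection{Convergence Rates}

Define the worst-case bias and root mean square error by
\[
\cB_n(\eta,\gamma)=\sup_{\cF(\eta,\gamma)}\big|\E\widehat I_n-I_\alpha\big|,\qquad
\cE_n(\eta,\gamma)=\sup_{\cF(\eta,\gamma)}\big(\E(\widehat I_n-I_\alpha)^2\big)^{1/2}.
\]
Our first theorem replaces \eqref{old} by the exact order.

\begin{Theorem}\label{thm1}
For all $d\ge2$ and $0<\eta\le1$,
\[
c\,n^{-\eta/d}\le\cB_n(\eta,0)\le\cE_n(\eta,0)\le C\,n^{-\eta/d}.
\]
\end{Theorem}

The upper bound is proved in Appendix B. The lower bound is the case $\gamma=0$ of Theorem \ref{thm3}(ii) below. It uses supports with gaps on the scale of the distance between neighboring points. The next theorem shows that, for $\eta<1$, every $\gamma>0$ gives a better exponent.

\begin{Theorem}\label{thm2}
For all $d\ge2$, $0<\eta\le1$ and $0\le\gamma\le1$,
\[
\cE_n(\eta,\gamma)\le C\Big(n^{-(\eta+\min\{\eta,\gamma\})/d}+n^{-3\eta/(d(1+2\eta))}\log^3n\Big).
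\]
\end{Theorem}

The proof is in Appendices C and D. We split $\cD$ into dyadic scales. At each scale the contribution would cancel by symmetry if $h$ were constant, so it is enough to bound the response of the tree to a small change in $h$.

\subsection{Lower Bounds}

\begin{Theorem}\label{thm3}
Let $d\ge2$ and $0<\eta\le1$.
\begin{itemize}
\item[\rm(i)] For every $\gamma$, $\cB_n(\eta,\gamma)\ge c\,n^{-2\eta/d}$. This holds already for densities on $[0,1]^d$ with uniform marginals.
\item[\rm(ii)] If $\gamma<1$ and $\eta+\gamma\le d/2$, then $\cB_n(\eta,\gamma)\ge c\,n^{-(\eta+\gamma)/d}$.
\item[\rm(iii)] If $\eta<d/2$ and $\epsilon_n\to0$, there is one density in $\cF(\eta,0)$ for which $|\E\widehat I_n-I_\alpha|\ge\epsilon_nn^{-\eta/d}$ for infinitely many $n$.
\end{itemize}
\end{Theorem}

The proofs are in Appendices E and F. By (iii), which excludes only $(\eta,d)=(1,2)$, the exponent in Theorem \ref{thm1} cannot be improved even if the constant may depend on the density. Theorems \ref{thm2} and \ref{thm3} together give the following.

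\begin{Corollary}\label{cor}
If $\min\{\eta,\gamma\}<2\eta(1-\eta)/(1+2\eta)$, and in particular whenever $\eta<1/4$, then
\[
\cB_n(\eta,\gamma)\asymp\cE_n(\eta,\gamma)\asymp n^{-(\eta+\min\{\eta,\gamma\})/d}.
\]
\end{Corollary}

Indeed, the hypothesis says that $\eta+\min\{\eta,\gamma\}<3\eta/(1+2\eta)$, and the right side is at most $1\le d/2$.

\section{Comparison of Rates}\label{sec:comp}

The table lists the exponent $p$ in the bias bound $n^{-p/d}$, ignoring logarithms. A star marks an order that we prove to be exact, with no logarithmic factor.
\begin{center}
\begin{tabular}{|l||c|c|c|c|}\hline
 & general $\eta$ & $\eta=1/5$ & $\eta=1/2$ & $\eta=1$\\\hline
Bound of \cite{SH} & $\eta^2/(1+\eta)$ & $1/30$ & $1/6$ & $1/2$\\
Arbitrary support & $\eta\,^*$ & $1/5\,^*$ & $1/2\,^*$ & $1\,^*$\\
Convex support & $\min\{2\eta,\,3\eta/(1+2\eta)\}$ & $2/5\,^*$ & $3/4$ & $1$\\\hline
\end{tabular}
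\end{center}
Once the shuffling has been removed, the proofs of the upper bounds do not use the product form of $g$ or $S$. They therefore apply to two independent samples whose densities satisfy (A.1)--(A.3) on a common support. In that setting they improve \cite[Theorem 2]{YNMH} in the same way.

\section{Conclusion}\label{sec:conc}

We have found the exact worst-case rate of the FR estimator of the GMI under its original assumptions, and have shown how the rate improves with the regularity of the support. The exact rate on the cube remains open for $\eta>1/4$, and is known up to logarithms for $\eta=1/4$. The threshold comes from the power $R^{d-1/2}$ in Lemma \ref{lem:sens}. If that lemma held with $R^{d-a}$ for some $a\le1$, the same proof would give the exact order $n^{-2\eta/d}$ for all $\eta<a/2$.

\section{Appendices}

Appendix A collects facts about the MST, and Appendix B proves Proposition \ref{prop} and the upper bound in Theorem \ref{thm1}. Appendix C contains the percolation estimate, which is applied to Theorem \ref{thm2} in Appendix D. Appendices E and F prove Theorem \ref{thm3}.

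\subsection{Appendix A: Properties of the MST}

All point sets below are finite and have distinct interpoint distances; for our random sets this holds almost surely. Let $T(V)$ be the MST of $V$. We use the cycle property: an edge belongs to $T(V)$ if and only if it is not the longest edge of any cycle.

Let $G_s(V)$ be the graph that joins points at distance at most $s$, and call its components $s$-\emph{clusters}. By Kruskal's algorithm, two clusters merge at $s=|e|$ for each $e\in T(V)$, and at no other value. Thus
\begin{equation}\label{kruskal}
\#\{s\text{-clusters}\}=|V|-\#\{e\in T(V):|e|\le s\}.
\end{equation}
Parts (a)--(d) of the next lemma are standard, see \cite{AS,HP,Steele}.

\begin{Lemma}\label{lem:mst}
Let $V\subset\bbR^d$ be nonempty.
\begin{itemize}
\item[\rm(a)] All degrees in $T(V)$ are at most a constant $c_d$. Inserting or deleting one point changes at most $2c_d$ edges.
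\item[\rm(b)] The open ball having a tree edge as a diameter contains no point of $V$.
\item[\rm(c)] Contract any family of disjoint subsets of $V$, each connected in $G_t$. The tree edges longer than $t$ still form a forest, without loops or multiple edges.
\item[\rm(d)] If $V\subset[0,1]^d$, at most $Ct^{-d}$ tree edges are longer than $t$, and $\sum_{e\in T(V)}|e|^p\le C|V|^{1-p/d}$ for $0<p\le1$.
\item[\rm(e)] For every function $\psi$ on $V$,
\[
\Big|\sum_v(\deg v-2)\psi(v)\Big|\le\sum_{uv\in T(V)}|\psi(u)-\psi(v)|+2\max|\psi|.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
The cycle property for triangles gives (b). It also shows that two tree edges at a vertex make an angle of at least $60^\circ$, which bounds the degrees. After an insertion, every new tree edge is incident to the new point, and fewer edges are lost than gained. This proves (a).

In (c), a cycle would lift to a cycle on $V$ whose longest edge is a tree edge. For (d), apply (c) to a partition into cubes of diameter $t$, and integrate $pt^{p-1}\min\{|V|,Ct^{-d}\}$ over $t>0$. For (e), root the tree at $o$ and let $v^-$ be the parent of $v$. The sum on the left equals $\sum_{v\ne o}(\psi(v^-)-\psi(v))-2\psi(o)$.
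\end{proof}

\begin{Lemma}\label{lem:cut}
Let $\cP$ be a Poisson process with intensity at most $C$ in a cube of side $R\ge1$. Cut the cube into cells by at most $2d$ hyperplanes orthogonal to the axes, and let $T'$ be the union of the MSTs of the cells. Then $\E|T(\cP)\triangle T'|\le CR^{d-1}$.
\end{Lemma}

\begin{proof}
By the cycle property, an edge of $T(\cP)$ inside a cell belongs to $T'$. Also $|T'|\le|T(\cP)|$. Hence $|T(\cP)\triangle T'|$ is at most twice the number of edges of $T(\cP)$ that cross a hyperplane.

Fix one hyperplane. By the degree bound, the expected number of crossing edges of length at most one is at most $CR^{d-1}$. Now let $t=2^i\le\sqrt dR$, $i\ge0$, and tile space by cubes of diameter $t$. A crossing edge with length in $(t,2t]$ joins one of at most $C(R/t)^{d-1}$ pairs of tiles. By Lemma \ref{lem:mst}(c), each pair carries at most one such edge. The sum over $i$ is at most $CR^{d-1}$ because $d\ge2$.
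\end{proof}

\subsection{Appendix B: Proposition \ref{prop} and Theorem \ref{thm1}}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $m=n''$. Relative to $m$ independent points with density $g$, the shuffled sample has density
\[
\Lambda=\frac1{m!}\sum_{\sigma}\prod_{i=1}^mk(x_i,y_{\sigma(i)}),
\]
where $\sigma$ runs over all permutations. We bound its second moment as in \cite{BaiHsing} and \cite[Theorem 1]{JWX}.

Let $1=s_0\ge s_1\ge\cdots$ be the singular values of the operator from $L^2(f_Y)$ to $L^2(f_X)$ with kernel $k$. Then $\sum_js_j^2=\int k^2g\le\sup k$. Put $k_*=\inf k$. The kernel $k-k_*$ is nonnegative and integrates to $1-k_*$ in each variable, so its operator norm is at most $1-k_*$. It acts like $k$ on functions of mean zero, and hence $s_1\le1-k_*$.

By symmetry, $\int\Lambda^2g^{\otimes m}$ is the average over $\sigma$ of $\int\prod_ik(x_i,y_i)k(x_i,y_{\sigma(i)})\,g^{\otimes m}$. A cycle of $\sigma$ of length $l$ contributes the factor $\sum_js_j^{2l}$. By the cycle index formula, the average is the coefficient of $t^m$ in $\prod_{j\ge0}(1-ts_j^2)^{-1}$. Therefore
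\[
\int\Lambda^2g^{\otimes m}\le\prod_{j\ge1}(1-s_j^2)^{-1}\le C.
\]

Let $\fR^{\rm ind}$ be the FR statistic of independent samples of sizes $n'$ and $n''$ from $f$ and $g$. Lemma \ref{lem:mst}(a) and the Azuma--Hoeffding inequality give $\E(\fR^{\rm ind}-\E\fR^{\rm ind})^4\le Cn^2$. By Cauchy--Schwarz,
\[
\E(\fR-\E\fR^{\rm ind})^2=\E\big[\Lambda\,(\fR^{\rm ind}-\E\fR^{\rm ind})^2\big]\le Cn .
\]
Let $\fR^{\rm Poi}$ be the FR statistic of independent Poisson processes with intensities $n\alpha f$ and $n\beta g$. These processes arise from the independent samples by inserting or deleting an expected $O(\sqrt n)$ points. Hence $|\E\fR^{\rm ind}-\E\fR^{\rm Poi}|\le C\sqrt n$.

The union of the two processes is $\cP$. Given $\cP$, each point $v$ belongs to the first process independently with probability $r(v)$. The ends of an edge $uv$ thus have different labels with probability
\[
r(u)+r(v)-2r(u)r(v)=\phi(u)+\phi(v)+(r(u)-r(v))^2 .
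\]
Since $\int\phi h=\alpha\beta(1-I_\alpha)$, summing over the edges gives
\[
\E\fR^{\rm Poi}=2\alpha\beta n(1-I_\alpha)+\cD+\cQ .
\]
The proposition follows because $n/(2n'n'')=1/(2\alpha\beta n)+O(n^{-2})$ and $\fR\le n$. All constants have the stated dependence.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm1}]
The functions $r$ and $\phi$ are bounded and $\eta$-H\"older on $S$. Lemma \ref{lem:mst}(d),(e) and Jensen's inequality give
\begin{equation}\label{first}
|\cD|\le Cn^{1-\eta/d},\qquad 0\le\cQ\le Cn^{1-\min\{2\eta,1\}/d}.
\end{equation}
Now apply Proposition \ref{prop} and note that $n^{-1/2}\le n^{-\eta/d}$.
\end{proof}

\subsection{Appendix C: Sensitivity of the tree to the intensity}

In this appendix we fix $0<a_0\le a_1$, and constants depend only on $d,a_0,a_1$.

\begin{Lemma}\label{lem:overlap}
Let $R\ge2$, and let $\cP$ be a Poisson process with intensity in $[a_0,a_1]$ on a cube $Q$ of side at most $R$. Write $U_s(A)=\{y\in Q:\dist(y,A)\le s\}$. With probability at least $1-C/R$, whenever two clusters $A$ and $B$ merge at a length $s$,
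\[
\vol\big(U_s(A)\cap U_s(B)\big)\le C\log R\,\sqrt{\min\{|A|,|B|\}} .
\]
\end{Lemma}

\begin{proof}
First fix $s$ and write $U=U_s$. Let $\cP_\mu$ be a Poisson process on $Q$ with a finite, absolutely continuous intensity measure $\mu$. Sums over $A$ and $B$ run over its $s$-clusters. For $F\ge0$, the multivariate Mecke formula \cite[Theorem 4.4]{LP} gives
\begin{equation}\label{mecke}
\E\sum_AF(A,\cP_\mu\setminus A)=\sum_{m\ge1}\frac1{m!}\int_{G_s(A)\text{ connected}}e^{-\mu(U(A))}\,\E F\big(A,\cP_{\mu|Q\setminus U(A)}\big)\,\mu^{\otimes m}(\rd A).
\end{equation}
Take $F=\exp\{\theta|A|-(e^\theta-1)\mu(U(A))\}$ with $\theta\in\bbR$. The right side then equals the expected number of clusters for the intensity measure $e^\theta\mu$. Hence
\begin{equation}\label{tilt1}
\E\sum_A\exp\{\theta|A|-(e^\theta-1)\mu(U(A))\}\le e^\theta\mu(Q).
\end{equation}
Next apply \eqref{mecke} to a cluster $B$, and \eqref{tilt1} to the restriction of $\mu$ to $Q\setminus U(B)$. This gives
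\begin{equation}\label{tilt2}
\E\sum_B\sum_{A\ne B}\exp\{\theta|A|-(e^\theta-1)\mu(U(A)\setminus U(B))\}\le e^\theta\mu(Q)^2 .
\end{equation}

Now let $\mu$ be the intensity measure of $\cP$, and put $\Delta=R^{-5d}$. Use \eqref{tilt1} with $\theta=-m^{-1/2}$ and \eqref{tilt2} with $\theta=m^{-1/2}$, for all integers $1\le m\le2a_1R^d$ and all multiples $s$ of $\Delta$ in $[0,\sqrt dR]$. The number of choices is polynomial in $R$. By Markov's inequality, with probability at least $1-C/R$ all the exponents in these sums are at most $H=C\log R\ge1$. By Chebyshev's inequality we may also assume $|\cP|\le2a_1R^d$.

On this event let $A\ne B$ be clusters at one of these values of $s$, and put $m=|A|$ and $\theta=m^{-1/2}$. Then
\[
\mu(U(A))\le\frac{\theta m+H}{1-e^{-\theta}}\le(\theta m+H)(\theta^{-1}+1),\qquad
\mu(U(A)\setminus U(B))\ge\frac{\theta m-H}{e^\theta-1}\ge m(1-\theta)-\frac H\theta .
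\]
Subtracting gives $\mu(U(A)\cap U(B))\le5H\sqrt{|A|}$. The same holds with $A$ and $B$ exchanged.

It remains to pass from multiples of $\Delta$ to the merging lengths. A spherical shell of width $2\Delta$ and radius $O(R)$ has volume at most $CR^{d-1}\Delta$. So the probability that two different pairs of points have distances within $\Delta$ of each other is at most $CR^{3d}R^{d-1}\Delta\le C/R$. Exclude this event too. If $A$ and $B$ merge at $s$, they are then distinct $s'$-clusters, where $s'$ is the largest multiple of $\Delta$ strictly below $s$. Replacing $s'$ by $s$ adds at most $C|\cP|R^{d-1}\Delta\le C$ to the volume of the intersection.
\end{proof}

For a cube $Q$ with center $c_Q$, define the signed measure
\[
\nu_Q(V)=\sum_{v\in V\cap Q}\big(\deg_{T(V\cap Q)}v-2\big)\delta_v+2\delta_{c_Q}
\]
if $V\cap Q\ne\emptyset$, and $\nu_Q(V)=0$ otherwise. Its total mass is zero. Let $Q$ have side $R\in\{1,2,4,\dots\}$, and call the $2^d$ cubes obtained by halving its sides its children. Put
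\[
\Xi_Q=\nu_Q\quad\text{if }R=1,\qquad\Xi_Q=\nu_Q-\sum_{Q'\text{ child of }Q}\nu_{Q'}\quad\text{if }R\ge2 .
\]
Let $u_Q[\lambda]$ be the expectation of $\Xi_Q$ for a Poisson process with intensity $\lambda$. It has total mass zero. By Lemma \ref{lem:cut}, or by the degree bound if $R=1$,
\begin{equation}\label{crude}
\|u_Q[\lambda]\|\le CR^{d-1}\qquad\text{whenever }0\le\lambda\le a_1 .
\end{equation}

\begin{Lemma}\label{lem:sens}
If $\lambda$ and $\lambda'$ take values in $[a_0,a_1]$ on $Q$, then
\[
\|u_Q[\lambda]-u_Q[\lambda']\|\le CR^{d-1/2}\log^2(2R)\,\sup_Q|\lambda-\lambda'| .
\]
\end{Lemma}

\begin{proof}
Write $D_yF(V)=F(V\cup\{y\})-F(V)$ and $\lambda_t=\lambda+t(\lambda'-\lambda)$. For a functional $F$ of at most linear growth in $|V|$, termwise differentiation of the Poisson series gives
\[
\frac{\rd}{\rd t}\E_{\lambda_t}F=\int_Q(\lambda'-\lambda)(y)\,\E_{\lambda_t}D_yF\,\rd y .
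\]
Apply this to $F=\Xi_Q(\psi)$ with $|\psi|\le1$. By Lemma \ref{lem:mst}(a), $\|D_y\Xi_Q\|\le C$. It therefore suffices to prove, for a Poisson process $\cP$ on $Q$ with intensity in $[a_0,a_1]$, that
\begin{equation}\label{pivotal}
\E\vol\{y\in Q:D_y\Xi_Q(\cP)\ne0\}\le CR^{d-1/2}\log^2(2R).
\end{equation}
We may assume that $R$ is large, and we may discard events of probability $O(1/R)$.

Put $\ell=4\sqrt d\log R$. Call the $d$ hyperplanes that separate the children \emph{walls}, and let $W$ be the set of points of $\cP$ within distance $\ell$ of a wall. Divide each child into congruent cubes with side between $\log R$ and $2\log R$. With probability $1-O(1/R)$ the following all hold:
\begin{itemize}
\item every one of these small cubes is occupied;
\item $|\cP|\le CR^d$ and $|W|\le CR^{d-1}\log R$;
\item the conclusion of Lemma \ref{lem:overlap} holds in every child.
\end{itemize}
In particular, all edges in the MSTs of $Q$ and of its children have length at most $\ell$, before and after the insertion of a point.

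Run Kruskal's algorithm separately in each child. Call a merge of $A$ and $B$ \emph{marked} if both clusters meet $W$. Let $Z$ be the union of the sets $U_s(A)\cap U_s(B)$ over the marked merges, where $s$ is the merging length.

Each marked merge lowers the number of clusters that meet $W$, so there are at most $|W|$ of them. The sum of $\min\{|A|,|B|\}$ over all merges is at most $|\cP|\log_2|\cP|$, because the cluster of a point at least doubles whenever it is the smaller one. Lemma \ref{lem:overlap} and Cauchy--Schwarz give
\begin{equation}\label{volZ}
\vol(Z)\le C\log R\,\big(|W|\,|\cP|\log_2|\cP|\big)^{1/2}\le CR^{d-1/2}\log^2R .
\end{equation}

We claim that $D_y\Xi_Q=0$ for almost every $y\notin Z$ at distance more than $\ell$ from the walls. Let $G'_s$ be $G_s(\cP)$ without the edges that cross a wall. Fix $s\le\ell$, and let $u,v\in\cP$ be within distance $s$ of $y$. Both lie in the child containing $y$.

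Suppose that $u$ and $v$ are connected in $G_s(\cP)$ but not in $G'_s$. A path between them must cross a wall, so the $G'_s$-clusters of $u$ and $v$ both meet $W$. Inside the child, the clusters containing $u$ and $v$ merge at some length $s^*>s$. This merge is marked, and $y$ is within distance $s^*$ of both clusters. Thus $y\in Z$, a contradiction.

It follows that inserting $y$ changes the numbers of components of $G_s(\cP)$ and $G'_s$ by the same amount, for every $s\le\ell$. Now use \eqref{kruskal} and compare the jumps in $s$. Since an edge is determined by its length, the insertion adds and removes the same edges in the MST of $Q$ as in the MST of the child. No child is empty, so the masses at the centers do not change. This proves the claim.

The points of $Q$ within distance $\ell$ of a wall have volume at most $CR^{d-1}\log R$. Together with \eqref{volZ}, this proves \eqref{pivotal}.
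\end{proof}

\subsection{Appendix D: Theorem \ref{thm2}}

\begin{proof}
Extend $\phi$ to a bounded $\eta$-H\"older function on $\bbR^d$, and dilate space by $L=n^{1/d}$. We keep the names $S$, $\phi$ and $\cP$ for the dilated objects. The intensity is now $\lambda(z)=h(z/L)$. It vanishes outside $S$ and lies in a fixed interval $[a_0,a_1]$ on $S$. Over distances $O(R)$, both $\phi$ and the restriction of $\lambda$ to $S$ vary by at most $C\omega_R$, where $\omega_R=(R/L)^\eta$.

\smallskip\emph{Decomposition into scales.}
Let $R_1$ be the power of two in $(L/2,L]$. Take the nested grids of cubes with sides $R=1,2,\dots,R_1$, all shifted by one independent uniform vector in $[0,R_1)^d$. The sum of $\Xi_Q$ over all these cubes telescopes to the sum of $\nu_Q$ over the cubes of side $R_1$. By Lemma \ref{lem:cut}, the latter sum differs from $\sum_v(\deg_Tv-2)\delta_v$ by a measure of expected norm $O(L^{d-1})$. Averaging over the shift gives
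\begin{equation}\label{scales}
\cD=\sum_R\cD_R+O(L^{d-1}),\qquad\cD_R=R^{-d}\int_{\bbR^d}u_{Q_z}[\lambda](\phi)\,\rd z,
\end{equation}
where $Q_z$ is the cube of side $R$ centered at $z$.

\smallskip\emph{Freezing the intensity.}
Fix $R$, and tile $\bbR^d$ by cubes $B_j$ of side $R$. Let $t_j$ be the value of $\lambda$ at the center of $B_j$, and let $B_j^*$ be the concentric closed cube of side $3R$. Put
\[
\kappa_j=\begin{cases}
\min\{R^{d-1},\ \omega_RR^{d-1/2}\log^2(2R)\}&\text{if }B_j^*\subset S,\\
0&\text{if }B_j^*\cap S=\emptyset,\\
R^{d-1}&\text{otherwise.}
\end{cases}
\]
There are at most $C(L/R)^d$ tiles of the first kind. For a tile of the third kind $B_j^*$ meets $\partial S$, so by (A.3) there are at most $C(L/R)^{d-\gamma}$ of these.

Write $u_t=u_{Q_0}[t]$ for a constant intensity $t$. Let $z\in B_j$, and let $B_i$ touch $B_j$. Then $B_j^*$ contains $Q_z$ and the center of $B_i$. By \eqref{crude} and Lemma \ref{lem:sens},
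\begin{equation}\label{freeze}
\|u_{Q_z}[\lambda]-u_{Q_z}[t_j]\|\le C\kappa_j,\qquad\|u_{t_j}-u_{t_i}\|\le C\kappa_j .
\end{equation}
All these measures have total mass zero, so we may replace $\phi$ by $\phi-\phi(z)$ in \eqref{scales}. The first bound in \eqref{freeze} then gives
\[
\cD_R=R^{-d}\sum_{j,i}F_{ji}(t_j)+O\Big(\omega_R\sum_j\kappa_j\Big),
\]
where
\[
F_{ji}(t)=\iint\mathbf 1_{B_j}(z)\,\mathbf 1_{B_i}(z+v)\,\big(\phi(z+v)-\phi(z)\big)\,\rd z\,u_t(\rd v).
\]

\smallskip\emph{Cancellation.}
The measure $u_t$ is invariant under $v\mapsto-v$. The substitution $(z,v)\mapsto(z+v,-v)$ therefore shows that $F_{ij}(t)=-F_{ji}(t)$. Also $F_{ji}=0$ unless the tiles touch. By the second bound in \eqref{freeze},
\[
\Big|\sum_{j,i}F_{ji}(t_j)\Big|=\frac12\Big|\sum_{j,i}\big(F_{ji}(t_j)-F_{ji}(t_i)\big)\Big|\le CR^d\omega_R\sum_j\kappa_j .
\]
Inserting the numbers of tiles, we obtain
\begin{equation}\label{onescale}
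\frac{|\cD_R|}{n}\le C\min\big\{L^{-\eta}R^{\eta-1},\ L^{-2\eta}R^{2\eta-1/2}\log^2(2R)\big\}+CL^{-\eta-\gamma}R^{\eta+\gamma-1}.
\end{equation}

\smallskip\emph{Summation.}
The sum of the last term over dyadic $R\le L$ is at most $C(L^{-\eta-\gamma}+L^{-1}\log L)$. If $\eta<1/4$, the second entry of the minimum sums to at most $CL^{-2\eta}$.

If $\eta\ge1/4$, put $R_*=L^{2\eta/(1+2\eta)}$. Use the second entry for $R\le R_*$ and the first for $R>R_*$. Each of the $O(\log L)$ terms is at most $CR_*^{-3/2}\log^2L$.

Since $3\eta/(1+2\eta)\le1$, in both cases \eqref{scales} and \eqref{onescale} yield
\[
|\cD|/n\le C\big(L^{-\eta-\gamma}+L^{-2\eta}+L^{-3\eta/(1+2\eta)}\log^3L\big).
\]
The right side also bounds $n^{-1/2}\le L^{-1}$ and, by \eqref{first}, $\cQ/n$. Proposition \ref{prop} completes the proof.
\end{proof}

\subsection{Appendix E: Theorem \ref{thm3}(i)}

\begin{proof}
Let $\theta\in(0,1)$ be a constant to be chosen. Take $b$ such that $1/b$ is an integer and $\theta/2\le nb^d\le\theta$, and divide $[0,1]^d$ into cells of side $b$. Put $\psi(z)=\prod_{i=1}^d\sin(2\pi z_i/b)$. Given a sign $\xi_B$ for each cell $B$, define
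\[
f_\xi(z)=1+\delta\,\xi_B\,\psi(z)\quad(z\in B),\qquad\delta=c_1b^\eta .
\]
The function $\psi$ vanishes on the faces of the cells, so $f_\xi$ has Lipschitz constant at most $C\delta/b$. Since also $|f_\xi-1|\le\delta$, it belongs to $\cF(\eta,\gamma)$ for a small fixed $c_1$. Its marginals are uniform, and
\[
I_\alpha(f_\xi)=\alpha\beta\int\frac{(f_\xi-1)^2}{1+\alpha(f_\xi-1)}\ge\alpha\beta\,2^{-d-1}\delta^2 .
\]
The uniform density has GMI zero.

Choose the signs independently and uniformly, and compare a sample from $f_\xi$ with a uniform sample. Every cell has probability $b^d$ for every $\xi$, so we can assign the observations of both samples to the same cells. Given this assignment, different cells are independent. In the first sample, the $j$ observations in a cell have density $\frac12\sum_\pm\prod_{i=1}^j(1\pm\delta\psi(z_i))$ relative to the uniform law. This equals one if $j\le1$, and differs from one by at most $2^j\delta^2$ otherwise.

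Couple the samples maximally in each cell. With $j$ binomial with parameters $n$ and $b^d$, the expected number of observations that differ is at most
\[
b^{-d}\delta^2\,\E\big[j(j-1)2^j\big]\le4n^2b^d(1+b^d)^n\delta^2\le4e\,\theta n\delta^2 .
\]
Use the same permutation for both samples. Each changed observation moves at most two of the pooled points. By Lemma \ref{lem:mst}(a), the expectations of $\widehat I_n$ for the two samples differ by at most $C\theta\delta^2$, where $C$ does not depend on $\theta$.

Fix $\theta$ so that $C\theta\le\alpha\beta2^{-d-2}$. Then the uniform density or some $f_\xi$ has absolute bias at least $\alpha\beta2^{-d-3}\delta^2\ge cn^{-2\eta/d}$.
\end{proof}

\subsection{Appendix F: Theorem \ref{thm3}(ii) and (iii)}

We build a support containing thin layers whose points are mostly leaves of the MST, and perturb the density on these layers. Here the constants $c,C$ depend only on $d$ and $\alpha$, while the required size of $n$ may depend on all parameters.

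\smallskip\emph{A family of densities.}
Let $E_0=[0,\frac13]\cup[\frac23,1]$. Let $E\subset E_0$ be a compact set of measure at least $1/3$, and let $a:E\to[0,\frac12]$. Assume that both are symmetric under $t\mapsto1-t$. Put
\[
S_X=E\times[0,1]^{d_x-1},\qquad S_Y=E_0\times[0,1]^{d_y-1},\qquad f(x,y)=\frac{1+a(x_1)\sigma(x,y)}{\vol(S)},
\]
where $\sigma$ is the sign of $(x_1-\frac12)(y_1-\frac12)$. The marginals are uniform on $S_X$ and $S_Y$, so $k=1+a\sigma\in[\frac12,\frac32]$. Since $\frac29\le\vol(S)\le\frac49$, we have $1\le f\le7$ on $S$. Moreover
\[
h=\frac{1+\alpha a\sigma}{\vol(S)},\qquad\phi=\Phi(k),\qquad\Phi(t)=\frac{\alpha\beta t}{(\alpha t+\beta)^2}.
\]
The rational function
\[
\Psi(\tau)=(1+\alpha\tau)\Phi'(1+\tau)=\frac{\alpha\beta(\beta-\alpha-\alpha\tau)}{(1+\alpha\tau)^2}
\]
has a pole at $-1/\alpha$ and none at $1/\alpha$, so it is not even. Fix $\tau\in(0,\frac14)$ with $w=\Psi(\tau)-\Psi(-\tau)\ne0$.

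\smallskip\emph{Perforation.}
Start from $E=E_0$ and $a=\tau$. Let $\mu\ge1$ be a constant to be chosen. Take $b$ such that $1/(3b)$ is an integer and $\mu\le nb^d\le2\mu$. Let $J\subset[0,\frac16]$ be a closed interval with $|J|/b\to\infty$, and let $t_0$ be its first multiple of $b$. Put $q=3d$, and let $P$ be the largest integer with $J'=[t_0,t_0+(2qP+1)b]\subset J$. Thus $Pb\asymp|J|$ and $P\to\infty$. Of $J'$ keep only the following intervals:
\[
\text{thick: }\ t_0+2iqb+[0,b],\quad0\le i\le P;\qquad
\text{thin: }\ t_0+(2i+1)qb+[0,b/\mu^2],\quad0\le i<P.
\]
Make the same change in the mirror image of $J'$. On the thin intervals raise $a$ to $\tau+\delta$, where $\delta=Kb^\eta/5$.

A thin interval is at distance at least $(q-1)b>2\sqrt d\,b$ from the rest of $E$. Between points with the same $\sigma$, the density varies by at most $\frac92\delta\le Kb^\eta$, and only across such a gap. Points with different $\sigma$ are at least $1/3$ apart, and there $f$ varies by at most $9/2$. So (A.1) holds if $K\ge14$.

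Call a point of $S$ thick or thin according to its first coordinate. The thick part of $S$ consists of $4(P+1)$ boxes, made of at most $CPb^{1-d}$ grid cubes of side $b$. Each of these cubes contains no point of $\cP$ with probability at most $e^{-\mu}$. The expected number of thin points of $\cP$ is
\[
N=\frac{2nPb}{\mu^2|E|}\asymp\frac{Pb^{1-d}}{\mu}.
\]

\begin{Lemma}\label{lem:leaf}
As $n\to\infty$ with $\mu$ fixed, $\displaystyle\E\sum_{v\in\cP\ {\rm thin}}|\deg_Tv-1|\le\big(C/\mu+o(1)\big)N$.
\end{Lemma}

\begin{proof}
Call a thin point of $\cP$ \emph{bad} if it has a tree neighbor that is not thick. Choose $\rho=Cb$ so that every open ball of diameter $\rho$ contains an axis-parallel cube of side $(2q+2)b$. Consider a thin point $v$ at distance more than $\rho$ from the boundary of $(J'\cup(1-J'))\times[0,1]^{d_x-1}\times S_Y$. Every ball of diameter $\rho$ with $v$ on its boundary contains a thick grid cube. If all thick grid cubes within distance $\rho$ of $v$ are occupied, Lemma \ref{lem:mst}(b) shows that all edges at $v$ are shorter than $\rho$. If in addition no other thin point is within distance $\rho$, then $v$ is not bad. By the Mecke formula,
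\[
\E\#\{\text{bad points}\}\le CN\big(P^{-1}+b+e^{-\mu}+\mu^{-1}\big).
\]

Edges between thin and thick points are longer than $t=2\sqrt d\,b$. Contract the $t$-clusters of the set of thick points. By Lemma \ref{lem:mst}(c), the number of such tree edges is at most the number of thin points plus the number of these clusters.

Points in grid cubes with a common face are within distance $t$. Deleting one cube from a union of grid cubes raises its number of face-connected components by at most $2d$. So the expected number of clusters is at most
\[
4(P+1)+CPb^{1-d}e^{-\mu}\le CN\mu\,(b^{d-1}+e^{-\mu}).
\]
Hence $\sum_{v\text{ thin}}(\deg_Tv-1)$ is at most the number of clusters plus $c_d$ times the number of bad points. A degree is zero only if $|\cP|=1$, so taking absolute values adds at most $2=o(N)$. The two bounds on the expectations now give the lemma.
\end{proof}

\emph{The bias.}
Write $\phi=\phi_0+\phi_1$, where $\phi_0$ is the function $\phi$ before the perforation. The function $\phi_0$ changes only across gaps of a fixed positive length. By Lemma \ref{lem:mst}(d),(e), it contributes $O(1)$ to $\cD$. The function $\phi_1$ vanishes outside the thin part, $|\phi_1|\le C\delta$, and
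\[
n\int\phi_1h=\frac N2\sum_\pm\big(1\pm\alpha(\tau+\delta)\big)\big[\Phi(1\pm(\tau+\delta))-\Phi(1\pm\tau)\big]=\frac{N\delta}2\big(w+O(\delta)\big).
\]
Writing $\deg_Tv-2=(\deg_Tv-1)-1$ and using Lemma \ref{lem:leaf}, we obtain
\[
\big|\cD+\tfrac12wN\delta\big|\le\big(C/\mu+o(1)\big)N\delta+O(1).
\]
Apart from $O(1)$ long edges, $r$ changes only along edges with a thin endpoint, and there by at most $C\delta$. Hence $\cQ\le CN\delta^2+O(1)$.

Note that $N\delta\to\infty$, because $P\to\infty$ and $\eta\le d-1$. Fix $\mu$ so large that $C/\mu\le|w|/8$. Then $|\cD+\cQ|\ge|w|N\delta/4$ for large $n$, and Proposition \ref{prop} gives
\begin{equation}\label{lower}
\big|\E\widehat I_n-I_\alpha\big|\ge c_2K|J|\,n^{-\eta/d}-C_0n^{-1/2},
\end{equation}
where $c_2$ and $C_0$ depend only on $d$ and $\alpha$.

\begin{proof}[Proof of Theorem \ref{thm3}(ii)]
Take $J=[0,b^\gamma/6]$. Then $|J|/b\to\infty$ because $\gamma<1$. For $t\le1$, the $t$-neighborhood of $\partial S$ has volume at most
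\[
Ct+C\min\{Pt,|J|\}\le Ct+Cb^\gamma\min\{t/b,1\}\le Ct^\gamma .
\]
So (A.3) holds if $M_0$ is large enough. Take $K_0=\max\{14,12C_0/c_2\}$. Since $|J|\ge n^{-\gamma/d}/6$ and $(\eta+\gamma)/d\le1/2$, the right side of \eqref{lower} is at least $C_0n^{-(\eta+\gamma)/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(iii)]
We perforate successively in disjoint closed intervals $J_1,J_2,\dots\subset(0,\frac16]$, at sample sizes $n_1<n_2<\cdots$. At stage $j$, the interval $J_j$ and all earlier perforations are fixed before $n_j$ is chosen. The functions $r$ and $\phi$ of the previous stage again change only across gaps of a fixed positive length, so the proof of \eqref{lower} applies unchanged. Since $\eta/d<1/2$, we can choose $n_j$ so large that the resulting density $f_j$ has absolute bias at least $\epsilon_{n_j}n_j^{-\eta/d}+n_j^{-1/2}$ at sample size $n_j$. We then require the later intervals to satisfy $\sum_{i>j}|J_i|\le n_j^{-2}$.

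The sets $E$ decrease to a compact set of measure at least $1/3$. Let $f$ be the corresponding density. If $a$ differs at two points, the larger value is some $\tau+\delta_j$, taken on a thin interval of stage $j$, and the two points are at least $b_j$ apart. Hence $f\in\cF(\eta,0)$.

We have $\|f-f_j\|_1\le Cn_j^{-2}$. Since $\widehat I_n$ is bounded, replacing $f_j$ by $f$ changes $\E\widehat I_{n_j}$ by at most $Cn_j^{-1}$. It changes $I_\alpha$ by at most $Cn_j^{-2}$, because $(s,t)\mapsto st/(\alpha s+\beta t)$ is Lipschitz on $[0,\infty)^2$. For large $j$ the two changes together are smaller than $n_j^{-1/2}$, which proves the claim.
\end{proof}

\end{document}
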